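# The Limits of Estimation from Dependent Data at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan, Daskalakis, Dikkala, Goel and Kandiros gave rates for regression from a single sample of Ising-dependent labels. Their upper bound holds at every temperature, while their lower bound is proved at high temperature. We prove lower bounds for every network and every temperature, and we determine the price of polynomial time.

If an instance with a convex function class has minimax squared error $\mathcal R$, then two convex programs achieve squared error $\mathcal R^{2/3}+1/n$, up to an entropy factor. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator improves the exponent $2/3$, even with a single feature, once the inverse temperature may exceed $1$. We also show that the mean-field complexity of Dagan et al. can exceed the minimax error by a factor of $n/\log n$. Adding a free-energy term to it gives the local minimax rate at every temperature, again up to the entropy factor.

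## 1 Introduction

For logistic regression with independent labels and a fixed number of features, accuracy and running time are not in conflict. Maximum likelihood is a convex program, and it attains the optimal rate. Labels collected on a network are rarely independent. Dagan, Daskalakis, Dikkala, Goel and Kandiros [DDD+21] model them as one sample $y\in\{\pm1\}^n$ from

$$
P_{h,\beta}[y]=\frac1{Z_{h,\beta}}\exp\Big(\frac\beta2\,y^\top Ay+h^\top y\Big),\qquad h_i=f_\theta(x_i).\tag{1}
$$

The interaction matrix $A$ and the features $x_i$ are known. The regression parameter $\theta$ and the inverse temperature $\beta$ are unknown. (The factor $1/2$ matches the conditional probabilities used in their proofs.)

Since $Z_{h,\beta}$ is intractable, they use the maximum pseudo-likelihood estimator (MPLE). They bound its squared error by an entropy factor times a quantity $\mathcal C_1\lesssim1/\|A\|_F^2$, defined through a mean-field equation. This bound holds at low temperature as well. Their matching lower bound uses parameters with $|\beta|\le1/2$, and it rests on a divergence estimate that needs $|\beta|<1$.

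This leaves two questions about a given network with given features. Is $\mathcal C_1$ the right rate at low temperature? And how much accuracy is lost by insisting on an efficient estimator? We answer both.

### 1.1 Overview of Results

We begin with a single feature and end with the general result, Theorem 4.

**Assumptions 1 (and notation).** The matrix $A$ is symmetric, has zero diagonal, and has maximum absolute row sum $\|A\|_\infty=1$. The vectors $(f_\theta(x_i))_{i\le n}$ form a compact set $\mathcal H\subseteq[-M,M]^n$. We observe $y\sim P^*=P_{p^*}$, where $p^*=(h^*,\beta^*)$ lies in $K=\mathcal H\times[-B,B]$. For $p=(h,\beta)$ and $p'=(h',\beta')$, put

$$
\mathrm{err}_1(p,p')=\|h-h'\|^2/n,\qquad \mathrm{err}_2(p,p')=(\beta-\beta')^2,\qquad \mathrm{dist}^2=\mathrm{err}_1+\mathrm{err}_2 .
$$

The *minimax error* $\mathcal R_i(S)$ of a parameter set $S$ is the infimum of all $t$ such that some estimator has $\mathrm{err}_i\le t$ with probability at least $2/3$ under every $p\in S$. It depends on the particular network and features. For $\delta\le1/2$, the *entropy factor* is

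$$
L=\log(n/\delta)+\inf_{\epsilon>0}\big(\epsilon n+\log\mathcal N(\mathcal H,\epsilon)\big),
$$

where $\mathcal N$ is the covering number for the distance $\|h-h'\|/\sqrt n$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $M$ and $B$, and in Theorem 1 also on $\eta$.

**Setting 1 (Single feature).** Make Assumptions 1 with $\mathcal H=\{\theta x:|\theta|\le1\}$, where $x\in[-1,1]^n$ and $\|x\|^2\ge n/3$. We then write parameters as $(\theta,\beta)$. Here $\mathrm{err}_1\asymp(\theta-\theta')^2$ and $L\lesssim\log(n/\delta)$.

In this setting, [DDD+21] prove the rate $\log n/\|A\|_F^2$. On some instances a polynomially better rate is possible but is NP-hard to achieve.

**Theorem 1 (Computational lower bound).** *Fix a rational $B>1$ and $\eta>0$. There are $c>0$ and an infinite family of instances $(A,x)$ of Setting 1, with $\|A\|_F\asymp n^{1/14}$, such that:*

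1. *Every instance has $\mathcal R_1(K)\le\|A\|_F^{-3+\eta}$.*
2. *Suppose a randomized polynomial-time algorithm, given $(A,x,y)$, achieves $(\hat\theta-\theta^*)^2\le c\,\|A\|_F^{-2}$ with probability at least $2/3$, for all sufficiently large instances in the family and all $p^*\in K$. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Section D.3. The next theorem shows that this gap is as large as possible. Its estimator $\tilde p$, defined in Section 2, adds one convex program to the MPLE.

**Theorem 2 (Convex classes).** *Make Assumptions 1 with $\mathcal H$ convex, and let $i\in\{1,2\}$. With probability at least $1-\delta$,*

$$
\mathrm{err}_i(\tilde p,p^*)\lesssim\big(L\,\mathcal R_i(K)\big)^{2/3}+L/n .
$$

The proof, in Section C.2, is a lower bound on $\mathcal R_i(K)$ that holds for every network. Taking $\eta$ small in Theorem 1 shows that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator satisfies Theorem 2 with an exponent above $2/3$. For $B<1$, the lower bound argument of [DDD+21] applies throughout $K$, and the MPLE achieves exponent $1$. The threshold in Theorem 1 is therefore sharp. We do not treat $B=1$.

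We turn to the mean-field complexity $\mathcal C_1(p^*)$, whose definition is recalled in Section 3.2.

**Theorem 3 (The mean-field rate is not the minimax rate).** *For every $B>1$ and every large $n$ divisible by $3$, there is an instance of Setting 1 with*

$$
\sup_{p^*\in K}\mathcal C_1(p^*)\gtrsim1\qquad\text{and}\qquad\mathcal R_1(K)\lesssim\frac{\log n}n .
$$

The proof is in Section D.2. Theorem 3 does not contradict the formal lower bound of [DDD+21], which asserts the existence of one hard parameter. It shows that their characterization of the minimax rate does not extend to any $B>1$.

The missing ingredient is the free energy of the mean-field solution. In Section 3.2 we add it to their complexities $\mathcal C_1,\mathcal C_2$ and obtain $\mathcal C_i^\star\le\mathcal C_i$. Let $\mathcal B(p^*,\rho)$ be the set of $p\in\mathrm{span}(\mathcal H)\times\mathbb R$ with $\mathrm{dist}(p,p^*)\le\rho$.

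**Theorem 4 (General local rate).** *Make Assumptions 1 and let $i\in\{1,2\}$. With probability at least $1-\delta$, the MPLE satisfies*

$$
\mathrm{err}_i(\hat p,p^*)\lesssim L\,\mathcal C_i^\star(p^*).
$$

*Conversely, for every $p^*\in K$ and every $\rho\in(0,1]$,*

$$
\mathcal R_i\big(\mathcal B(p^*,\rho)\big)\gtrsim\rho^2\,\mathcal C_i^\star(p^*).
$$

The two halves are proved in Sections B and C.1. Whenever $K$ contains such a ball of constant radius around $p^*$, the error of the MPLE at $p^*$ is within a factor $O(L)$ of the minimax error over that ball. This holds for every network and at every temperature, including at phase transitions. It follows that the hard parameters in Theorem 1 must lie near the boundary of $K$, and in our construction they do.

### 1.2 Related Work

Pseudo-likelihood is due to Besag [Bes75]. Single-sample guarantees for Ising models were developed in [Cha07; BM18; GM20; DDDK21], and for regression in [DDP19; DDD+21; MNH+24; MB26]. Without external fields, [Cha07; BM18; DDDK21] bound the error in $\beta$ through the log-partition function. Our free-energy term reduces to that quantity when $\mathcal H=\{0\}$.

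The lower bounds of [DDDK21; DDD+21] assume high temperature, and [BM18; GM20] identify cases in which consistent estimation is impossible. Sharp local results are known for particular graphs without features. These include limits of experiments for dense regular graphs [XM23] and local asymptotic minimaxity for subcritical models on inhomogeneous random graphs [MBCB26]. Our lower bounds give up sharp constants, but they allow arbitrary signed networks, features and temperatures.

Estimation from sufficient statistics can be NP-hard [Mon15; BGS14], but those results restrict the input of the algorithm. Hardness is also known for identity testing [BBC+20], for sampling beyond the spectral threshold [GKK24], and, under cryptographic assumptions, for learning to sample [RiV26]. In Theorem 1 the algorithm sees the network and the entire sample, and only two real numbers are unknown.

Our reduction borrows several ideas. Encoding bits in phases follows [Sly10; GKK24]. Letting an easily sampled phase dominate unless a hidden solution exists appears in [BBC+20]. We also use the decoration transformation [Fis59] and Selman's selection argument [Sel79]. Bounding the specific heat at most temperatures by convexity, as in Lemma 1, is standard in statistical physics.

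**Roadmap.** Section 2 defines the estimators. Section 3 explains the main ideas and defines the terms in Theorem 4. Complete proofs are in Sections A–D.

## 2 The Estimation Algorithm

The MPLE $\hat p$ minimizes $\varphi(p)=-\sum_i\log P_p[y_i\mid y_{-i}]$ over $K$. The function $\varphi$ depends on $p=(h,\beta)$ only through the local fields $h+\beta Ay$. This suggests the pseudometric

$$
D_y(p,p')=\|h-h'+(\beta-\beta')Ay\| .
$$

Lemma 4 gives a constant $C_2\ge1$ for which $D_y(\hat p,p^*)^2\le C_2L$ with high probability. Our second estimator returns the hottest parameter in this confidence set:

$$
\tilde p\in\arg\min\big\{|\beta|\;:\;p=(h,\beta)\in K,\ D_y(p,\hat p)^2\le C_2L\big\}.\tag{2}
$$

Any upper bound on $L$ may be used in its place throughout. Both programs are convex when $\mathcal H$ is convex, and both run in polynomial time for linear classes. Inverse-polynomial accuracy suffices: we only use $\varphi(\hat p)\le\varphi(p^*)+1$, and moving $\tilde\beta$ by $1/n$ changes $D_y$ by at most $1$.

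## 3 Proof overview

### 3.1 Lines through an independent model

Fix $p^*$ and $p=(h,\beta)$ with $b=\beta-\beta^*\ne0$, and put $w=(h^*-h)/b$. Then

$$
D_y(p,p^*)=|b|\,\|Ay-w\| .
$$

The line through $p$ and $p^*$ is $p_t=(h^*+(\beta^*-t)w,\ t)$. At $t=0$ it meets a model with independent labels, the product measure $Q_w$ with mean $m=\tanh(h^*+\beta^*w)$. Write $\xi=y-m$. Along the line,

$$
P_{p_t}=Q_w\,e^{tT-G(t)},\qquad T=\tfrac12\xi^\top A\xi+(Am-w)^\top\xi,\qquad G(t)=\log\mathbb E_{Q_w}e^{tT}.\tag{3}
$$

The function $G$ is convex. Since $A$ has zero diagonal, $\mathbb E_{Q_w}T=0$. Hence $G(0)=G'(0)=0$ and $G(t)=\mathrm{KL}(Q_w\|P_{p_t})\ge0$.

Informally, the exponent $2/3$ arises as follows. Suppose that pseudo-likelihood confuses $p^*$ with a hotter parameter at distance $\epsilon$. Then $\|Ay-w\|^2$ is at most about $\epsilon^{-2}$, and Lemma 2 shows that the same holds for the energy $T$. So $G'$ increases by at most about $\epsilon^{-2}$ over an interval of length about $\epsilon$. The Fisher information $G''$ therefore averages at most $\epsilon^{-3}$ there, and no estimator has squared error much below $\epsilon^3$. This uses $G'\ge0$ at the hotter end and the observed energy at the colder end, which is why (2) minimizes $|\beta|$.

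### 3.2 Definitions of the terms in Theorem 4

In the notation above, let

$$
\gamma(w)=\|A\|_F^2+\|Am-w\|^2,\qquad\Gamma(w)=\gamma(w)+\mathrm{KL}(Q_w\|P^*).
$$

Define $\psi(p;p^*)=b^2\gamma(w)$ and $\Psi(p;p^*)=b^2\Gamma(w)$. When $b=0$, set both equal to $\|h-h^*\|^2$. Finally, let

$$
\mathcal C_i(p^*)=\sup_{p\in K}\frac{\mathrm{err}_i(p,p^*)}{\max(1,\psi(p;p^*))},\qquad
\mathcal C_i^\star(p^*)=\sup_{p\in K}\frac{\mathrm{err}_i(p,p^*)}{\max(1,\Psi(p;p^*))}.
$$

The quantities $\psi$ and $\mathcal C_i$ are those of [DDD+21], rewritten. The term $\|Am-w\|^2$ tests whether $m$ solves the mean-field equation. At low temperature that equation can have solutions that the model almost never visits, and the new term penalizes them.

### 3.3 Sketch of the reduction in Theorem 1

**Step 1: One short segment.** Two large cliques determine $\theta$ accurately, except near a segment of length about $\epsilon$ that cuts a corner of $K$, and near its mirror image.

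**Step 2: A ladder of phase transitions.** Along this segment we place roughly $\epsilon^{-1/2}$ first-order transitions, each in its own component. Counting the components that have changed phase locates the parameter to within roughly $\epsilon^{3/2}$.

**Step 3: Hiding the direction.** A component can change phase only if an Exact Cover instance is solvable. We use two instances, one for a ladder that turns on as $\beta$ increases and one for a ladder that turns on as $\beta$ decreases. A sample with every component off is easy to generate. Deciding which endpoint it came from amounts to deciding which instance is solvable.

## A Preliminary: lines of Ising models

We use two known results.

**Fact 1** ([DDD+21], Lemmas 2, 5 and 8 of the arXiv version; part (c) rests on [Cha05]). *Fix $p,p^*\in[-M,M]^n\times[-B,B]$ and $s>0$, and let $y\sim P^*$.*

*(a) With probability at least $1-C\log n\cdot e^{-s}$, if $D_y(p,p^*)^2\ge Cs$ then $\varphi(p)\ge\varphi(p^*)+cs$.*

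*(b) With probability at least $1-C\log n\cdot e^{-c\psi(p;p^*)}$, we have $D_y(p,p^*)^2\ge c\,\psi(p;p^*)$.*

*(c) For each $v\in\mathbb R^n$, with probability at least $1-2e^{-cs^2}$, we have $|v^\top(y-\tanh(h^*+\beta^*Ay))|\le s\|v\|$.*

**Fact 2.** *There are absolute constants $C_0$ and $c_0\in(0,1/3]$, with $c_0$ rational, for which the following holds. Let $y$ have independent $\pm1$ coordinates and let $\xi=y-\mathbb Ey$. If $A'$ is symmetric with zero diagonal and spectral norm $\|A'\|_2\le c_0$, then for all $v$,*

$$
\log\mathbb E\exp\big(\tfrac12\xi^\top A'\xi+v^\top\xi\big)\le C_0\big(\|A'\|_F^2+\|v\|^2\big).
$$

For $v=0$ this is the moment generating function bound in the proof of the Hanson–Wright inequality [RV13]. The general case follows by Cauchy–Schwarz and Hoeffding's lemma.

Write $J(p,q)=\mathrm{KL}(P_p\|P_q)+\mathrm{KL}(P_q\|P_p)$. Along the line (3),

$$
J(p_t,p_{t'})=(t'-t)\big(G'(t')-G'(t)\big).\tag{4}
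$$

The same identity holds along any affine path of parameters, with $\log Z$ in place of $G$.

**Lemma 1.** *Every segment of parameters satisfies $\mathcal R_i([p,q])\gtrsim\mathrm{err}_i(p,q)/(1+J(p,q))$.*

*Proof.* Cut the segment into $k=\lfloor3\sqrt{J(p,q)}\rfloor+1$ equal pieces. By (4), the values of $J$ on the pieces sum to $J(p,q)/k$. Some piece therefore has $J\le J(p,q)/k^2<1/9$. By Pinsker's inequality, its endpoints are at total variation distance less than $1/3$. An estimator with error below $\mathrm{err}_i(p,q)/(4k^2)$ with probability $2/3$ at both endpoints would force this distance to be at least $1/3$. ∎

The next lemma controls the energy by the local fields, at every temperature.

**Lemma 2.** *In the notation of (3), $G(t)\lesssim\gamma(w)$ for $|t|\le c_0$. Moreover, there is $C_1\ge1$ such that for $u\in\{0,1\}$,*

$$
\mathbb E_{P^*}\exp\big(uT-C_1\|Ay-w\|^2\big)\le\exp\big(C_1\gamma(w)-G(\beta^*)\big).\tag{5}
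$$

*Proof.* The first claim follows from Fact 2, since $\|A\|_2\le1$.

For the second, let $r=c_0/(2B+2)$. Split $A=A_1+A_2$ spectrally, where $A_2$ carries the eigenvalues of absolute value greater than $r$. Then $|\xi^\top A_2\xi|\le\|A\xi\|^2/r$. Also, $\sum_i|(A_2)_{ii}|$ is at most the nuclear norm of $A_2$, which is at most $\|A\|_F^2/r$.

Let $A'$ be $A_1$ with its diagonal deleted, so that $\|A'\|_2\le2r$ and $\|A'\|_F\le\|A\|_F$. The diagonals of $A_1$ and $A_2$ are opposite, and $|\xi_i|\le2$. Using $A\xi=(Ay-w)-(Am-w)$, we get

$$
|\xi^\top(A-A')\xi|\le\frac{\|A\xi\|^2+4\|A\|_F^2}{r}\le\frac{2\|Ay-w\|^2+4\gamma(w)}{r}.
$$

For $|t|\le B+1$ it follows that

$$
tT-C\|Ay-w\|^2\le\tfrac t2\,\xi^\top A'\xi+t(Am-w)^\top\xi+C\gamma(w).
$$

As $\|tA'\|_2\le c_0$, Fact 2 gives $\mathbb E_{Q_w}\exp(tT-C_1\|Ay-w\|^2)\le e^{C_1\gamma(w)}$ for a large enough $C_1$. Take $t=\beta^*+u$ and change measure using (3). ∎

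## B Proof of the upper bound in Theorem 4

We first replace $\psi$ by $\Psi$ in Fact 1(b).

**Lemma 3.** *For $p\in K$ and $\Psi=\Psi(p;p^*)$, we have $P^*[D_y(p,p^*)^2<c\Psi]\le C\log n\cdot e^{-c\Psi}$.*

*Proof.* The case $b=0$ is immediate. Otherwise let $g=G(\beta^*)=\mathrm{KL}(Q_w\|P^*)$. If $g\le4C_1\gamma(w)$, then $\Psi\lesssim\psi$ and Fact 1(b) applies. If not, Markov's inequality and (5) with $u=0$ give

$$
P^*\big[C_1\|Ay-w\|^2\le g/4\big]\le e^{-g/2}.
$$

In this case $\Psi\le2b^2g\le8B^2g$, and the claim follows. ∎

We use nets as in [DDD+21]. Choose $\epsilon\in[1/n,2M+1]$ with $\epsilon n+\log\mathcal N(\mathcal H,\epsilon)\lesssim L$. Then $K$ is covered by $e^{O(L)}$ sets of diameter at most $4\epsilon$. So every $S\subseteq K$ contains a $4\epsilon$-net of itself of size $e^{O(L)}$. If $\mathrm{dist}(p,q)\le4\epsilon$, then for all $y$,

$$
D_y(p,q)^2\lesssim n\epsilon^2\lesssim L,\qquad|\varphi(p)-\varphi(q)|\le2\sqrt n\,D_y(p,q)\lesssim n\epsilon\lesssim L.\tag{6}
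$$

**Lemma 4.** *With probability at least $1-\delta/2$, we have $D_y(\hat p,p^*)^2\le C_2L$.*

*Proof.* Apply Fact 1(a) to every point of a net of $K$, with $s=C'L$ and $C'$ large. The total failure probability is at most $\delta/2$. By (6), the net point $q$ closest to $\hat p$ has $\varphi(q)<\varphi(p^*)+cs$. Hence $D_y(q,p^*)^2<Cs$, and (6) completes the proof. ∎

The next lemma turns a random estimation error into a fixed alternative parameter.

**Lemma 5.** *Let $S\subseteq K$. Suppose that with probability at least $\delta/2$, some $p\in S$ has $D_y(p,p^*)^2\le9C_2L$. Then there is a fixed $q\in S$ with*

$$
P^*\big[D_y(q,p^*)^2\le C_3L\big]\ge e^{-C_3L}\qquad\text{and}\qquad\Psi(q;p^*)\lesssim L .
$$

*Proof.* The first inequality follows from (6) and the pigeonhole principle applied to a net of $S$. If $c\Psi(q;p^*)>C_3L$, then Lemma 3 gives $e^{-C_3L}\le C\log n\cdot e^{-c\Psi(q;p^*)}$. In either case $\Psi(q;p^*)\lesssim L$. ∎

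*Proof of the upper bound.* Let $S=\{p\in K:\mathrm{err}_i(p,p^*)>C'L\,\mathcal C_i^\star(p^*)\}$. If $P^*[\hat p\in S]>\delta$, then Lemmas 4 and 5 give $q\in S$ with $\Psi(q;p^*)\lesssim L$. By the definition of $\mathcal C_i^\star$, we have $\mathrm{err}_i(q,p^*)\lesssim L\,\mathcal C_i^\star(p^*)$. This contradicts $q\in S$ when $C'$ is large. ∎

## C Lower bounds

### C.1 Proof of the lower bound in Theorem 4

Fix $p=(h,\beta)\in K$ with $p\neq p^*$. Write $\Delta=\mathrm{dist}(p,p^*)\lesssim1$ and $\Psi=\Psi(p;p^*)$. On the line through $p$ and $p^*$, we will find a segment inside $\mathcal B(p^*,\rho)$, of length $\asymp\rho$, whose endpoints have $J\lesssim\Psi/\Delta^2$. Lemma 1 then gives

$$
\mathcal R_i(\mathcal B(p^*,\rho))\gtrsim\frac{\rho^2\,\mathrm{err}_i(p,p^*)/\Delta^2}{1+\Psi/\Delta^2}\gtrsim\rho^2\,\frac{\mathrm{err}_i(p,p^*)}{\max(1,\Psi)},
$$

and taking the supremum over $p$ proves the bound.

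*Case 1: $\|h-h^*\|\ge2|b|\sqrt n$.* Then $\Psi\ge\psi\ge\|h-h^*\|^2/4\gtrsim n\Delta^2$. Two parameters at distance at most $1$ have log-likelihood ratio $O(n)$. So the segment of length $\rho$ starting at $p^*$ works.

*Case 2: $b\ne0$ and $\|w\|<2\sqrt n$.* Then $|t-t'|\le\mathrm{dist}(p_t,p_{t'})\le3|t-t'|$ and $\Psi/\Delta^2\asymp\Gamma(w)$. We have $G(\beta^*)\le\Gamma(w)$ by definition, and $G(\pm c_0)\lesssim\Gamma(w)$ by Lemma 2. By convexity, $0\le G\lesssim\Gamma(w)$ on the convex hull of $\{-c_0,c_0,\beta^*\}$.

Inside this hull, choose an interval of length $c_0\rho$ that contains $\beta^*$. On its middle third, convexity gives $|G'|\lesssim\Gamma(w)/\rho$. By (4), the endpoints of the middle third have $J\lesssim\Gamma(w)$. ∎

### C.2 Proof of Theorem 2

Replacing $(A,\beta)$ by $(-A,-\beta)$ if necessary, assume $\beta^*\ge0$. Let $t\ge4C_3L/n$, and suppose that $P^*[\mathrm{err}_i(\tilde p,p^*)>t]>\delta$. It suffices to prove

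$$
\mathcal R_i(K)\gtrsim t^{3/2}/L .
$$

**Step 1: A hotter alternative.** On the event of Lemma 4, $p^*$ is feasible in (2). The feasible set is convex, so its $\beta$-coordinates form an interval containing $\beta^*$. Hence $0\le\tilde\beta\le\beta^*$. We also have $D_y(\tilde p,p^*)^2\le4C_2L$. Apply Lemma 5 to

$$
S=\{p\in K:\ 0\le\beta\le\beta^*,\ \mathrm{err}_i(p,p^*)>t\}.
$$

We obtain $q=(h,\beta)\in S$ with $\psi(q;p^*)\lesssim L$, such that the event $E=\{D_y(q,p^*)^2\le C_3L\}$ has probability at least $e^{-C_3L}$.

Put $\epsilon=\beta^*-\beta$. Since $E$ is nonempty, $\|h-h^*\|\le\epsilon\sqrt n+\sqrt{C_3L}$. Thus $t<\mathrm{err}_i(q,p^*)\le2\epsilon^2+t/2$, and so $\epsilon>\sqrt t/2$.

**Step 2: Bounding the energy.** Use the notation (3) for the line through $q$ and $p^*$, and let $s=L/\epsilon^2$. Then $\gamma(w)\lesssim s$ and $L\lesssim s$. On $E$ we have $\|Ay-w\|^2\le C_3s$. By (5) with $u=1$ and $G(\beta^*)\ge0$,

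$$
P^*[E\cap\{T>C's\}]\le e^{-C's+O(s)}\le\tfrac12e^{-C_3L}
$$

for a large constant $C'$. Therefore $P^*[T\le C's]\ge\frac12e^{-C_3L}$.

**Step 3: An indistinguishable pair.** Let $\beta'=\beta^*-\epsilon/2$, so that $p_{\beta'}$ is the midpoint of $q$ and $p^*$. By convexity and Step 2,

$$
\frac\epsilon2G'(\beta')\le G(\beta^*)-G(\beta')=-\log\mathbb E_{P^*}e^{-\epsilon T/2}\le\frac{C's\epsilon}2+C_3L+\log2\lesssim\frac L\epsilon .
$$

Since $\beta\ge0$, we have $G'(\beta)\ge G'(0)=0$. So (4) gives $J(q,p_{\beta'})\lesssim L/\epsilon$. The segment $[q,p_{\beta'}]$ lies in $K$, and its endpoints have $\mathrm{err}_i>t/4$. Lemma 1 yields $\mathcal R_i(K)\gtrsim t\epsilon/L\gtrsim t^{3/2}/L$. ∎

## D Constructions with a single feature

### D.1 Isolating a line

To *join* two groups of vertices of equal size with weight $a$ means to give all edges between them the same weight, so that these weights sum to $a$ at each vertex. A group is joined to itself in the same way, without loops.

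Given $\tau\in(0,1)$ and $\beta_0\in(0,B)$, define

$$
\lambda=\frac{c_0}{4B},\qquad t_0=1+\lambda\beta_0,\qquad(\tau_1,\tau_2)=(1,\tau),\qquad a_j=\frac{\lambda\tau_j}{\tanh(t_0\tau_j)}\le2\lambda .\tag{7}
$$

The line $\theta+\lambda\beta=t_0$ meets $[-1,1]\times[-B,B]$ exactly where $\beta_0\le\beta\le B$. We call this segment the *chord*. In both constructions $\tau$ depends only on $B$.

**Lemma 6.** *Let $\nu\ne0$, and let $\zeta$ be at most a small constant depending on $\tau$. Suppose that $|a_j\tanh(t\tau_j)/\tau_j-\nu|\le\zeta|\nu|$ for $j=1,2$. Then $(t,\nu)=\pm(t_0,\lambda)+O(\zeta)$.*

*Proof.* Clearly $t\ne0$. The function $f(t)=\tanh t/\tanh(\tau t)$ is even, and for $t>0$,

$$
(\log f)'(t)=\frac2{\sinh2t}-\frac{2\tau}{\sinh2\tau t}<0 .
$$

Dividing the two hypotheses gives $f(t)/f(t_0)=1+O(\zeta)$. Since $t_0\in[1,13/12]$, it follows that $|t|=t_0+O(\zeta)$. Substituting back gives $\nu=\mathrm{sign}(t)\lambda+O(\zeta)$. ∎

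### D.2 Proof of Theorem 3

Fix $1<\beta_1<\beta_0<B$ and $\tau\in(0,1/3)$ with $1/(1-9\tau^2)<\beta_1$. Take three groups $I_1,I_2,I_3$ of size $n/3$. The feature is $1$ on $I_1$ and $\tau$ elsewhere. Join $I_1$ to itself with weight $a_1$. Join each of $I_2,I_3$ to itself with weight $(1+a_2)/2$, and join them to each other with weight $-(1-a_2)/2$.

Then $\|A\|_\infty=1$ and $\|A\|_F\lesssim1$. The vector $A\tanh(tx)$ equals $a_j\tanh(t\tau_j)$ on the vertices with feature $\tau_j$. In particular, $A\tanh(t_0x)=\lambda x$.

**The mean-field complexity is large.** Let $p^*$ be the midpoint of the chord and $p$ an endpoint. Then $w=\lambda x$ and $m=\tanh(t_0x)$, so $\psi(p;p^*)=b^2\|A\|_F^2\lesssim1$. Since $\mathrm{err}_1(p,p^*)\asymp1$, we get $\mathcal C_1(p^*)\gtrsim1$.

**The corrected complexity is small.** By Theorem 4, it remains to show that $\Psi(p;p^*)\gtrsim n(\theta-\theta^*)^2$ for all $p,p^*\in K$. This is clear if $b=0$ or $\theta=\theta^*$. Otherwise $w=\nu x$ with $\nu=(\theta^*-\theta)/b$, and $m=\tanh(tx)$ with $t=\theta^*+\beta^*\nu$. We need $\Gamma(w)\gtrsim n\nu^2$.

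Let $\zeta$ be a small constant. If $\|Am-w\|^2\ge\zeta^2\tau^2\nu^2n/3$, we are done. If not, Lemma 6 gives $|t|\le2$, $|\nu|\le1$ and $\pm\theta^*+\lambda\beta^*=t_0+O(\zeta)$. As $|\theta^*|\le1$, this forces $\beta^*\ge\beta_1$ for small $\zeta$.

At such temperatures $m$ is unstable. Let $v=\mathbf 1_{I_2}-\mathbf 1_{I_3}$, so that $Av=v$ and $v$ is orthogonal to $m$ and $x$. Write $\mathrm{Ent}(a)$ for the entropy of a $\pm1$ variable with mean $a$, so that $\mathrm{Ent}''(a)=-1/(1-a^2)$. We have

$$
\mathrm{KL}(Q_w\|P^*)=\log Z_{p^*}-\tfrac{\beta^*}2m^\top Am-\theta^*x^\top m-\sum_i\mathrm{Ent}(m_i).
$$

The analogous formula holds for the product measure $Q'$ with mean $m+\tau v$. Since $|m_i|\le2\tau$ on $I_2\cup I_3$,

$$
\mathrm{KL}(Q_w\|P^*)\ge\mathrm{KL}(Q_w\|P^*)-\mathrm{KL}(Q'\|P^*)\ge\frac{n\tau^2}3\Big(\beta^*-\frac1{1-9\tau^2}\Big)\gtrsim n .
$$

Thus $\Gamma(w)\gtrsim n\nu^2$. ∎

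### D.3 Proof of Theorem 1

A *system* is a $0/1$ matrix $\Sigma$ with at most $\ell$ rows, at most $\ell$ columns and no zero column. It is *solvable* if $\Sigma z'=\mathbf 1$ for some $0/1$ vector $z'$. Deciding this is the NP-complete problem Exact Cover [Kar72]. For $z=(z_0,z')$, put

$$
\mathrm{Pen}(z)=\|\Sigma z'-z_0\mathbf 1\|^2 .
$$

On $0/1$ vectors this is a nonnegative integer. It vanishes exactly when $z=0$, or when $z_0=1$ and $z'$ is a solution.

Our family has one instance for each large $\ell$ and each pair $(\Sigma_0,\Sigma_1)$ of systems of which at least one is solvable. Asymptotic notation refers to $\ell\to\infty$. Set

$$
k=\ell^{\lceil13/\eta\rceil},\qquad\epsilon=k^{-2}\ell^{-13},\qquad N=2k^3\ell^{15}+1,\qquad\Lambda=\ell N\epsilon .
$$

Then

$$
N\epsilon/k\asymp\ell^2,\qquad kN\epsilon^2\asymp\ell^{-11}.\tag{8}
$$

Use (7) with $\tau=1/2$ and $\beta_0=B-\epsilon$. The chord consists of the points $q_s=(1-\lambda\epsilon s,\ B-\epsilon+\epsilon s)$ for $s\in[0,1]$.

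#### D.3.1 The instance

Let $\alpha=(1+1/B)/2$ and $\omega=(1-\alpha)/2$. Since $B\alpha>1$, there is a unique $\mu>0$ with $\mu=\tanh(B\alpha\mu)$. For $\theta,\beta>0$, define

$$
\chi(\theta,\beta)=\frac1{2\theta}\log\frac{\cosh(\theta+\beta\omega)}{\cosh(\theta-\beta\omega)}\in(0,1).
$$

The logarithm has positive derivative in $\beta$. As a function of $\theta\ge0$, it is concave and vanishes at $0$. Hence $\partial_\beta\chi>0$ and $\partial_\theta\chi\le0$, which gives

$$
\tfrac{d}{ds}\chi(q_s)\asymp\epsilon .\tag{9}
$$

The network is a disjoint union of three kinds of parts.

*The anchor* consists of two groups of $n_0=\epsilon^{-14}$ vertices. Group $j$ has feature $\tau_j$ and is joined to itself with weight $a_j$.

*The padding* consists of $\lfloor\epsilon^{-2}/100\rfloor$ disjoint edges of weight $1$, with zero features.

*The switches* are specified by triples $(\Sigma,\varsigma,j)$. For each $j=1,\dots,k-1$, there is a rising switch $(\Sigma_0,+1,j)$ and a falling switch $(\Sigma_1,-1,j)$. A switch is built in three steps.

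1. For each coordinate $v$ of $z$, including $v=0$, create a block of $N$ vertices with all internal edge weights $\alpha/N$. Let $\bar y_v$ be its mean label.
2. Write $-\Lambda\,\mathrm{Pen}\big((\mathbf 1+\bar y/\mu)/2\big)=W_2(\bar y)+W_1(\bar y)+\text{const}$, with $W_2$ a quadratic form and $W_1$ a linear form. Their coefficients have total absolute value $O(\ell^4N\epsilon)$. Add the blockwise constant edge weights and features that contribute $(\beta/B)W_2+\theta W_1$ to the exponent in (1), up to a constant. This changes each absolute row sum and each feature by $O(\ell^4\epsilon)$.
3. Attach to each vertex of block $0$ a new pendant vertex with feature $\varsigma$, by an edge of weight $\omega$. Add $-\varsigma\chi(q_{j/k})$ to each feature in block $0$.

For large $\ell$, all features lie in $[-1,1]$. Absolute row sums equal $1$ on the padding and are bounded away from $1$ elsewhere. By (8), the switches have $O(k\ell N)=o(\epsilon^{-2})$ vertices in total. The anchor contributes $O(1)$ to $\|A\|_F^2$. So this is an instance of Setting 1, with $\|A\|_F^2\asymp\epsilon^{-2}$ and $n\asymp\epsilon^{-14}=\mathrm{poly}(\ell)$.

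Rounding all entries to precision $n^{-4}$ takes polynomial time and changes each $P_p$ by $o(1)$ in total variation. We may therefore analyze the unrounded instance.

#### D.3.2 The law of the switches

The *state* of a switch is the vector $z$ with $z_v=\mathbf 1\{\bar y_v>0\}$. Let $\pi$ be the law under which the blocks are independent and each has density proportional to $\exp(B\alpha N\bar y_v^2/2)$.

Define a law $Q_{\rm off}$ on all the switches as follows. Draw each block from $\pi$ conditioned on $\bar y_v<0$. Then draw the pendants from their conditional law at $(\theta,\beta)=(1,B)$.

**Lemma 7.** *Let $s\in[0,1]$ and $p=q_s+O(\epsilon^2)$. With probability $1-o(1)$ under $P_p$, every switch $(\Sigma,\varsigma,j)$ satisfies:*

*(i) if $\Sigma$ is unsolvable or $\varsigma(s-j/k)\le-1/(2k)$, then $z=0$;*

*(ii) if $\Sigma$ is solvable and $\varsigma(s-j/k)\ge1/(2k)$, then $z_0=1$.*

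*If the hypothesis of (i) holds for every switch, then the joint law of the switches is within $o(1)$ of $Q_{\rm off}$ in total variation.*

*Proof.* Fix a switch. Summing out a pendant adds the field $\varsigma\theta\chi(p)$ to its neighbor. So the blocks have law $P\propto\pi\,e^{U(\bar y)}$, where

$$
U(\bar y)=\frac{(\beta-B)\alpha N}2\sum_v\bar y_v^2+\frac\beta BW_2(\bar y)+\theta W_1(\bar y)+\varsigma N\theta\big(\chi(p)-\chi(q_{j/k})\big)\bar y_0 .
$$

On the cube of possible means, $U$ is $O(\ell^4N\epsilon)$-Lipschitz in the maximum norm. We compare $P$ with the idealized law $P^\circ\propto\pi\,e^{U(\mu(2z-\mathbf 1))}$.

Let $X=(\sqrt N/\ell)\max_v\big||\bar y_v|-\mu\big|$. The function $B\alpha a^2/2+\mathrm{Ent}(a)$ has exactly two maximizers $\pm\mu$, both nondegenerate. The standard entropy bounds on binomial coefficients therefore give

$$
\pi[\bar y_v=a]\le CN\,e^{-cN(|a|-\mu)^2}.
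$$

Hence $\mathbb E_\pi e^{\ell X}\lesssim\ell N^2$. Since $N=\mathrm{poly}(\ell)$, Jensen's inequality gives $\mathbb E_\pi e^X\le2$ for large $\ell$. As $N$ is odd, symmetry makes $z$ independent of $X$ under $\pi$. Thus $X$ has the same law under $P^\circ$.

The remainder $R=U(\bar y)-U(\mu(2z-\mathbf 1))$ satisfies $|R|\le rX$, where $r=C\ell^5\sqrt N\epsilon\le1$. Therefore

$$
\mathrm{KL}(P^\circ\|P)=\log\mathbb E_{P^\circ}e^R-\mathbb E_{P^\circ}R\le\mathbb E_{P^\circ}\big[e^R-1-R\big]\le r^2\,\mathbb E_{P^\circ}e^X\le2r^2 .
$$

Extend $P^\circ$ to the pendants by their conditional law at $(1,B)$. This adds $O(N\epsilon^2)$ to the divergence. The switches are independent, so by (8) the total divergence is $O(k\ell^{10}N\epsilon^2)=O(1/\ell)$. By Pinsker's inequality, it suffices to prove the lemma for the idealized laws.

Since $\ell^4N\epsilon^2\le1$, the state has law

$$
P^\circ[z]\propto\exp\big(-\Lambda\,\mathrm{Pen}(z)+Fz_0+O(1)\big),\qquad F=2\mu\varsigma N\theta\big(\chi(p)-\chi(q_{j/k})\big).
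$$

There are at most $2^{\ell+1}$ states, and $|F|\lesssim\Lambda/\ell$. Comparison with $z=0$ shows that $\mathrm{Pen}(z)=0$ except with probability $e^{-c\ell^2}$.

If $|s-j/k|\ge1/(2k)$, then (8) and (9) show that $F$ has the sign of $\varsigma(s-j/k)$ and that $|F|\gtrsim\ell^2$. Here we used $\epsilon^2=o(\epsilon/k)$. So (i) and (ii) fail for a given switch with probability at most $e^{-c\ell^2}$, and a union bound applies. Finally, the idealized joint law conditioned on all states being $0$ is exactly $Q_{\rm off}$. ∎

#### D.3.3 An accurate estimator: proof of part 1

Let $Y_1,Y_2$ be the mean labels of the anchor groups, and define

$$
S(y)=\big\{(\theta,\beta)\in K:\ |Y_j-\tanh(\theta\tau_j+\beta a_jY_j)|\le\epsilon^6\ \text{ for }j=1,2\big\}.
$$

On group $j$ we have $(Ay)_i=a_jY_j+O(1/n_0)$. Since $n_0^{-1/2}=\epsilon^7$, Fact 1(c) shows that $p^*\in S(y)$ with probability $1-o(1)$. If the $\theta$-coordinates in $S(y)$ differ by at most $\epsilon^2$, the estimator outputs any one of them.

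Otherwise, two points of $S(y)$ differ by some $(\Delta_\theta,\Delta_\beta)$ with $|\Delta_\theta|>\epsilon^2$. Put $\nu_j=a_jY_j/\tau_j$. The arguments of $\tanh$ above are bounded, so $\Delta_\theta+\nu_j\Delta_\beta=O(\epsilon^6)$ for both $j$. Consequently,

$$
|\nu_1|\gtrsim\epsilon^2,\qquad\nu_2=\nu_1(1+O(\epsilon^4)).
$$

Suppose $p^*\in S(y)$, and let $t=\theta^*+\beta^*\nu_1$. For both $j$,

$$
a_j\tanh(t\tau_j)/\tau_j=\nu_1+O(\epsilon^4)=\nu_1(1+O(\epsilon^2)).
$$

Lemma 6 gives $\mathrm{sign}(Y_1)\,\theta^*+\lambda\beta^*=t_0+O(\epsilon^2)$. Since $p^*\in K$, it follows that $\mathrm{sign}(\theta^*)=\mathrm{sign}(Y_1)$ and that $(|\theta^*|,\beta^*)=q_s+O(\epsilon^2)$ for some $s\in[0,1]$.

For such a parameter, $\mathrm{sign}(\theta^*)\,y$ has law $P_{(|\theta^*|,\beta^*)}$, and Lemma 7 applies to it. If $\Sigma_0$ is solvable, then with probability $1-o(1)$ the number of rising switches with $z_0=1$ is $ks+O(1)$. If $\Sigma_1$ is solvable, the corresponding number of falling switches is $k(1-s)+O(1)$.

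The estimator finds a solvable system by exhaustive search and takes the relevant count in $\mathrm{sign}(Y_1)\,y$. This determines $s$ to within $O(1/k)$, and hence $\theta^*$ to within $O(\epsilon/k)$. Therefore

$$
\mathcal R_1(K)\lesssim\epsilon^2/k^2=\epsilon^3\ell^{13}\le\epsilon^{3-\eta/2}.
$$

Since $\|A\|_F\asymp1/\epsilon$, part 1 follows for large $\ell$. ∎

#### D.3.4 The reduction: proof of part 2

We first check that the anchor and the padding barely distinguish $q_0$ from $q_1$. Apply (3) to the anchor alone, with $w=\lambda x$. Here $Am=w$, $\|A\|_F\lesssim1$ and $\|A\|_2\le2\lambda=c_0/(2B)$. Fact 2 gives $G(2B)\lesssim1$, so $0\le G'\lesssim1$ on $[0,B]$. By (4), the anchor contributes $O(\epsilon)$ to $J(q_0,q_1)$.

Each padding edge contributes $\epsilon(\tanh B-\tanh(B-\epsilon))\le\epsilon^2$. By Pinsker's inequality, the joint laws of the anchor and padding under $q_0$ and $q_1$ are within $0.071+o(1)$ in total variation.

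Let $Q$ draw the anchor and padding as under $q_0$, and the switches independently from $Q_{\rm off}$. We can sample $Q$ in polynomial time, up to negligible error, without solving either system. For each clique, draw its number of positive labels from an explicit one-dimensional distribution, and place these labels uniformly at random. The padding edges and pendants are sampled directly.

Suppose that only $\Sigma_0$ is solvable. At $s=0$, every switch satisfies the hypothesis of Lemma 7(i). If only $\Sigma_1$ is solvable, the same is true at $s=1$. So whenever $\Sigma_i$ is the only solvable system and $\ell$ is large,

$$
d_{\rm TV}(Q,P_{q_i})\le0.08 .
$$

The $\theta$-coordinates of $q_0$ and $q_1$ differ by $\lambda\epsilon$. Choose $c$ so that $c\,\|A\|_F^{-2}<(\lambda\epsilon/2)^2$. Run the assumed algorithm on a sample from $Q$, and output the index $i$ for which the $\theta$-coordinate of $q_i$ is closer to $\hat\theta$. If exactly one system is solvable, this selects it with probability at least $2/3-0.08>0.58$. A majority vote over $O(\ell)$ fresh samples reduces the failure probability to $2^{-\ell}$. If both systems are solvable, either answer selects a solvable one.

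Now take any system with at least one column, and branch on its first column. Let $\Sigma_0$ be the system with that column discarded. Let $\Sigma_1$ be the system obtained by using the column, which means deleting the rows it covers and every column that meets those rows. Both systems have fewer columns, and the original is solvable if and only if one of them is.

Select one of the two by the procedure above, stopping the assumed algorithm at its time bound, and repeat with the same $\ell$. After at most $\ell$ rounds no columns remain. Accept if no rows remain. This never accepts an unsolvable system, and it accepts a solvable one with probability at least $1-\ell2^{-\ell}$. Hence Exact Cover is in $\mathsf{RP}$, and $\mathsf{NP}=\mathsf{RP}$. ∎
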